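# Mind the Interlacing Gaps: Separation Cutoff for Biased Transpositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The biased transposition shuffle swaps two positions drawn independently from a distribution $p$. The motion of one card is governed by the softmax Jacobian $\operatorname{diag}(p)-pp^\top$. For every $p$ whose entries are comparable, we determine the separation distance of the whole deck at all times, up to $o(1)$. It equals $1-e^{-\Lambda}$, where $\Lambda$ is the value of an assignment problem for one card. Separation cutoff follows, with a window of order the deck size. For two weights, this proves the statement announced by Bernstein, Bhatnagar and Pak in 2017, whose proof was later found to be incorrect, and also gives the limit profile. The answer differs from the coupon collector's, and depends on where the eigenvalues of the softmax Jacobian lie between the entries of $p$.

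## 1 Introduction

We study how many biased transpositions are needed before *every* ordering of $n$ cards has nearly its uniform probability, or more. Bernstein, Bhatnagar and Pak [2] considered the case where half of the deck has weight $b/n$ and half has weight $(2-b)/n$, with $0<b<1$. They announced a cutoff in separation distance at $\frac{1}{2b}n\log n$. As Nestoridi and Yan [3] report, the stopping time in that proof is not a strong stationary time. Nestoridi and Yan proved cutoff in total variation, which determines the separation time only within a factor of two. To our knowledge, the separation statement has remained open.

Our proof shares a step with the argument by which Yudin et al. [1] refine eigenvalue interlacing for the softmax Jacobian. Its nontrivial eigenvectors sum to zero, so the weights may be measured from any threshold. We apply this shift to many cards at once. The result is an expansion accurate enough to bound the probability of each individual permutation.

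The contributions are the following.

- We use the threshold shift to obtain entrywise bounds on matrix powers (Section 4).
- We find the separation distance for all product weights of order $1/n$, and deduce cutoff with window $O(n)$ (Theorem 2 and Corollary 1).
- We compute the profile for the shuffle of [2]. We also treat equally spaced weights, where the cutoff location contains a $\log\log\log n$ term (Theorem 4).

## 2 Related Work

For uniform weights, Diaconis and Shahshahani [4] proved total variation cutoff. Teyssier [5] found the profile, and Jain and Sawhney [6] approximated the law by one that is uniform on the touched cards. We follow [5] in grouping representations by the length of their first row.

Separation has mostly been studied through strong stationary times. These include Broder's (see [7, Ch. 4]) and that of Matthews [8], on which [2] is modelled. White [9] gave a valid construction with the sharp constant for the uniform shuffle. Francis and Nestoridi [10] obtained the separation profile of the uniform shuffle. For general reversible chains, neither kind of cutoff implies the other [11].

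For two weights, [3] diagonalizes the walk using Littlewood–Richardson coefficients. We do not diagonalize it, and the weights may all be different. Alon and Kozma [12] expressed the total probability of the $n$-cycles, in continuous time and on any weighted graph, through the one-card spectrum. Theorem 3 below estimates each $n$-cycle separately.

Our proof also borrows Broder's marking rule, Jucys–Murphy elements [13], and the idea of the Mayer expansion for a dilute gas.

## 3 Notation and Background

Fix $\kappa\ge1$. Let $p$ be a probability vector on $\{1,\dots,n\}$ with
$$1/\kappa\le np_i\le\kappa\quad\text{for all }i.\tag{1}$$
One step of the shuffle is the element $P=\sum_{i,j}p_ip_j\,(i\,j)$ of $\mathbb R[S_n]$, where $(i\,i)$ is the identity. The law after $m$ steps is $P^m$. Drawing cards instead of positions gives the same law. The *separation distance*
$$\operatorname{sep}(m)=1-\min_{g\in S_n}n!\,P^m(g)$$
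is nonincreasing in $m$.

One card has transition matrix $I-2\mathcal M$, where $\mathcal M=\operatorname{diag}(p)-pp^\top$ is the softmax Jacobian. Its nonzero eigenvalues are $\sigma_1\ge\dots\ge\sigma_{n-1}$. Put
$$K_m=(I-2\mathcal M)^m-\tfrac1n\mathbf 1\mathbf 1^\top,\qquad u_i=(1-2p_i)^m,\qquad D=\operatorname{diag}(u),\qquad\theta(m)=\sum_iu_i .$$
At the times of interest, $\theta(m)$ is asymptotic to the expected number of positions never drawn.

**Definition 1.** The *assignment value* at time $m$ and the *exponent* of $g\in S_n$ are
$$\Lambda(m)=-\min_{g}\,n\sum_i(K_m)_{g(i),i},\qquad\psi(g)=n\sum_i(K_m-D)_{g(i),i}.$$

Most estimates are made in the range
$$\theta(m)\le A,\qquad m\le2\kappa n\log n,\tag{W}$$
where $A$ is an arbitrary constant. Throughout, $n$ is large. Constants $C$ depend only on $\kappa$ and $A$, and may change from line to line. Terms $o(1)$ are uniform in $p$, $m$ and $g$. We write $(n)_k$ for the falling factorial and $p(S)=\sum_{i\in S}p_i$.

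## 4 Refined properties of the softmax Jacobian

We first recall the known result. Here $p_{(k)}$ is the $k$-th largest weight.

**Theorem 1 ([1]).** *For $1\le k<n$,*
$$p_{(k)}\ge p_{(k)}\big(1-p_{(k)}+p_{(k+1)}\big)\ge\sigma_k\ge p_{(k+1)}.$$

The proof uses the signs of an eigenvector and the fact that its entries sum to zero. The second ingredient also appears in the following identity, valid for every real $c$:
$$\mathcal Mf=\operatorname{diag}(p)f-p\,(p-c\mathbf 1)^\top f\qquad\text{whenever }\mathbf 1^\top f=0.\tag{2}$$

The same two ingredients also keep an eigenvalue away from the *lower* end of its gap. The next bound is of the type known since Sz.-Nagy for critical points of real-rooted polynomials.

**Proposition 1.** *Suppose exactly $\alpha n<n$ weights equal $p_{\min}$, and the next smallest value is $p'$. Every eigenvalue $\sigma>p_{\min}$ of $\mathcal M$ satisfies*
$$\frac1\sigma\le\frac{1-\alpha}{p_{\min}}+\frac{\alpha}{p'}.$$

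*Proof.* See Appendix A.

Now assume (W), and choose the threshold $c$ by
$$(1-2c)^m=\frac{\log n}{n}.$$
Put $\hat u_i(j)=(1-2\min(p_i,c))^j$, $\hat u_i=\hat u_i(m)$ and $\eta=1/(2\kappa)$. Convexity gives $\theta(m)\ge n(1-2/n)^m$, so $m\ge(\frac12-o(1))n\log n$. Hence $c$ has order $1/n$, and
$$2mc\sim\log n,\qquad\max_i\hat u_i\le n^{-\eta},\qquad\sum_i\hat u_i\le A+\log n,\qquad\#\{i:p_i<c\}\le\frac{An}{\log n}.\tag{3}$$
For $1\le\rho\le1.1$ define a signed matrix and a nonnegative majorant:
$$\tilde R=I-2\operatorname{diag}(p)+2p\,(p-c\mathbf 1)^\top,\qquad R=I-2\operatorname{diag}(p)+2\rho\,p\,|p-c\mathbf 1|^\top.$$
By (2), $K_m=\tilde R^m(I-\frac1n\mathbf 1\mathbf 1^\top)$.

We write $y$ for any quantity of the form $n^{C(\rho-1)}\log^Cn$. Thus $y$ absorbs constants and its own fixed powers. For $\rho\le e^{1/\log n}$, it is at most a power of $\log n$. The purpose of the shift is that taking absolute values now costs only a factor $y$.

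**Proposition 2.** *Assume (W) and let $0\le j\le m$. Row $i$ and column $i$ of $R^j$ each sum to at most $y\,\hat u_i(j)$. Moreover,*
$$0\le(R^j)_{li}-\mathbf 1_{l=i}(1-2p_i)^j\le\frac yn\big(\hat u_l(j)+\hat u_i(j)\big).$$

*Proof.* See Appendix B.

**Proposition 3.** *Assume (W).*

1. *$|\psi(g)|\le\log^Cn$ for all $g$.*
2. *For every $g$ there is an $n$-cycle $g'$ with $\psi(g')=\psi(g)+o(1)$. Consequently $\Lambda(m)=-\min_g\psi(g)+o(1)$.*
3. *Decreasing $m$ by at most $\sqrt n$ changes $\Lambda$, and the exponent of every $n$-cycle, by $o(1)$.*

*Proof.* See Appendix C.

## 5 A new formula for the separation distance

**Theorem 2.** *Uniformly over all $p$ satisfying (1),*
$$\sup_{m\ge0}\Big|\operatorname{sep}(m)-\big(1-e^{-\Lambda(m)}\big)\Big|\longrightarrow0\qquad(n\to\infty).$$

**Corollary 1.** *Let $m_0$ be the first time with $\Lambda\le1$, and $m_*$ the first time with $\theta\le1$. The shuffle has separation cutoff at $m_0$ with window $n$:*
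$$\lim_{t\to\infty}\liminf_{n}\operatorname{sep}(m_0-\lceil tn\rceil)=1,\qquad\lim_{t\to\infty}\limsup_{n}\operatorname{sep}(m_0+\lceil tn\rceil)=0.$$
*The time $m_*$ has order $n\log n$, and $m_*-Cn\le m_0\le m_*+Cn\log\log n$.*

*Proof.* See Appendix E for both statements.

They rest on a pointwise estimate.

**Theorem 3.** *Assume (W). Every $n$-cycle $g$ satisfies $n!\,P^m(g)=(1+o(1))e^{\psi(g)}$. Every $g\in S_n$ satisfies $n!\,P^m(g)\ge(1-o(1))e^{-\Lambda(m)}$.*

*Proof.* See Appendix D.

### 5.1 Comparison with existing bounds

For a reversible chain, the total variation distance $d$ satisfies $d(m)\le\operatorname{sep}(m)$ and $\operatorname{sep}(2m)\le4d(m)$ [14]. With [3], this places the separation time of the two-weight shuffle between $\frac1{2b}n\log n$ and $\frac1bn\log n$, to first order. Corollary 1 shows that the lower value is correct. Theorem 2 also resolves the window, for all weights satisfying (1).

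Taking $g$ to be the identity in Proposition 3 gives a spectral lower bound under (W):
$$\Lambda(m)\ge n\Big(\sum_{i=1}^n(1-2p_i)^m-\sum_{k=1}^{n-1}(1-2\sigma_k)^m\Big)-o(1).\tag{4}$$
Ordinary interlacing only places the bracket between $0$ and $\max_iu_i$. Because of the factor $n$, the positions of the eigenvalues inside their gaps matter. In both examples below, (4) is asymptotically an equality.

## 6 Explicit limit profiles

**Theorem 4.** *Fix $t\in\mathbb R$. In each of the following cases,*
$$\operatorname{sep}(m)\longrightarrow1-\exp(-e^{-t}).$$

**(a)** *Condition (1) holds, at least $\alpha n$ weights equal $b/n$, and the others are at least $b'/n$, where $\alpha>0$ and $b'>b>0$ are fixed. The time is*
$$m=\Big\lfloor\frac n{2b}(\log n+t)\Big\rfloor.$$

**(b)** *The weights are $np_i=b+2(1-b)\frac{i-1}{n-1}$, where $0<b<1$ is fixed. The time is*
$$m=\Big\lfloor\frac n{2b}(\log n-\log\log\log n+t)\Big\rfloor.$$

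*Proof.* See Appendix F.

**Remark.** Case (a) contains the shuffle of [2]. There, the probability that some position has never been drawn tends to $1-\exp(-e^{-t}/2)$, which is strictly below the profile. In case (b) that probability tends to zero for every $t$. So the untouched positions do not determine the separation distance.

## 7 Conclusion

For product weights of order $1/n$, the separation distance of the whole deck is given by an assignment problem built from the softmax Jacobian. This establishes the cutoff announced in [2], with its window and profile. The proof uses both the product form and the bounds (1). We make no claim for unbounded weight ratios or for general weights on pairs.

## Appendix A. Proof of Proposition 1

The claim is clear if $\sigma\ge p'$. Otherwise the eigenvector is proportional to $(p_i/(p_i-\sigma))_i$, and its entries sum to zero. They are negative at the minimal weights, and at most $p'/(p'-\sigma)$ elsewhere. Hence
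$$\alpha\,\frac{p_{\min}}{\sigma-p_{\min}}\le(1-\alpha)\frac{p'}{p'-\sigma},$$
which rearranges to the claim. ∎

## Appendix B. Proof of Proposition 2

Let $\omega_i(j)=2\hat u_i(j)-(1-2c)^j$. Then $\omega(0)=\mathbf 1$ and $\hat u_i(j)\le\omega_i(j)\le2\hat u_i(j)$. Checking the cases $p_i\ge c$ and $p_i<c$ separately gives
$$(1-2p_i)\,\omega_i(j)+2|p_i-c|(1-2c)^j=\omega_i(j+1).$$
The ratio $\hat u_l(j)/(1-2c)^j$ is nondecreasing in $j$, so
$$\sum_l\Big(\frac{\hat u_l(j)}{(1-2c)^j}-1\Big)\le\frac{An}{\log n}.\tag{5}$$
Thus $p^\top\omega(j)\le(1+C/\log n)(1-2c)^j$, and entrywise
$$R^\top\omega(j)\le\Big(1+\frac Cn\Big(\rho-1+\frac1{\log n}\Big)\Big)\omega(j+1).$$
Iterating at most $2\kappa n\log n$ times gives the column bound.

Next, decompose $R^j$ at the last use of the rank-one term:
$$(R^j)_{li}-\mathbf 1_{l=i}(1-2p_i)^j=2\rho p_l\sum_{\tau<j}(1-2p_l)^{j-1-\tau}\,|p-c\mathbf 1|^\top R^\tau e_i.\tag{6}$$
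By the column bound, each $\tau$ contributes at most $yn^{-2}\max(\hat u_l(j),\hat u_i(j))$. This proves the entrywise bound. Summing it over $i$ and using (5) gives the row bound. ∎

## Appendix C. Proof of Proposition 3

Take $\rho=1$. Put $\tilde E=\tilde R^m-D$ and $E=R^m-D$, so that $|\tilde E|\le E$ entrywise. Then
$$\psi(g)=n\sum_i\tilde E_{g(i),i}-\mathbf 1^\top\tilde R^m\mathbf 1.\tag{7}$$
Part 1 follows from Proposition 2 and (3).

For part 2, divide the positions into $O(n^{\eta/2})$ classes, within which the weights differ by at most $n^{-1-\eta/2}$. If $l$ and $l'$ share a class, the signed version of (6) gives
$$|\tilde E_{li}-\tilde E_{l'i}|\le Cn^{-\eta/2}(\log n)E_{li}.$$
Multiply $g$ on the left by transpositions inside classes, each merging two cycles, until every class lies in one cycle. Each image $g(i)$ stays in its class, so (7) changes by $o(1)$. A further $O(n^{\eta/2})$ transpositions produce an $n$-cycle, and each changes (7) by at most $yn^{-\eta}$. The formula for $\Lambda$ follows because $n\sum_i(K_m)_{g(i),i}\ge\psi(g)$, with equality for $n$-cycles.

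For part 3, Proposition 2 bounds the off-diagonal entries of $K_m$ by $\frac yn(\hat u_l+\hat u_i)$ in absolute value. It also bounds the absolute sum of column $i$ by $y\hat u_i$. So the off-diagonal entries of $K_{m+1}-K_m=-2\mathcal MK_m$ are at most $yn^{-2}(\hat u_l+\hat u_i)$ in absolute value. One step therefore changes the exponent of an $n$-cycle by at most $y/n$. All the times involved satisfy (W) with $2A$ in place of $A$. The claim for $\Lambda$ now follows from part 2. ∎

## Appendix D. Proof of Theorem 3

Put
$$\varepsilon=\frac1{200\kappa^2}\le\frac\eta2,\qquad k_0=n^{1-\varepsilon/2},\qquad B(g)=\sum_{i:\,g(i)=i}\log(1+nu_i).$$
Section D.1 treats permutations with large $B(g)$ directly. Sections D.2–D.5 treat the others, for the walk with its holding steps removed:
$$Q=P-\|p\|_2^2=\sum_{i\ne j}p_ip_j(i\,j).$$
Section D.6 restores the holding steps.

### D.1 Permutations with many fixed points

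**Lemma 1.** *If $B(g)\ge\frac12n^{1-\varepsilon}$, then $n!\,P^m(g)\ge1$.*

*Proof.* Let $U$ be a set of at most $2n^{1-\varepsilon}$ fixed points of $g$, and let $n'=n-|U|$. Condition on no position of $U$ being drawn. Each step is then a mixture in which, with probability $1/(2\kappa^2)$, the drawn pair $(i,j)$ is uniform among the $n'^2$ pairs.

At these uniform steps apply Broder's rule: mark the card at $i$ if it is unmarked and either $j=i$ or the card at $j$ is marked. Reveal everything except the values of $j$ at marking steps. The set of positions of marked cards does not depend on the hidden values. Given what is revealed, those values are therefore independent and uniform. By induction, the marked cards are uniformly arranged on their positions. Once all $n'$ cards are marked, the permutation is uniform outside $U$, and every position outside $U$ has been drawn.

With $k$ cards marked, a step marks another with probability $(k+1)(n'-k)/(2\kappa^2n'^2)$. Let $L=\lceil n^{1-3\varepsilon}\rceil$. With probability at least $n^{-4L}$, the first $L$ and the last $L$ stages take one step each. The other stages have expected total length at most $4\kappa^2n\log(n/L)\le m/4$. So marking finishes by time $m$ with probability at least $\frac12n^{-4L}$.

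On this event the set of undrawn positions is exactly $U$, so the events for different $U$ are disjoint. Therefore
$$n!\,P^m(g)\ge\tfrac12n^{-4L}\sum_U(n)_{|U|}\,(1-p(U))^{2m}\ge e^{-Cn^{1-2\varepsilon}\log n}\sum_U\prod_{i\in U}nu_i.$$
Choose a set $V$ of fixed points whose contribution $B_V$ to $B(g)$ lies in $[\frac12n^{1-\varepsilon},n^{1-\varepsilon}]$. The weights $\prod_{i\in U}nu_i$, over all $U\subseteq V$, sum to $e^{B_V}$. Under them, the mean of $|U|$ is $\sum_{i\in V}nu_i/(1+nu_i)\le B_V$. By Markov's inequality, sets of size at most $2n^{1-\varepsilon}$ carry at least half of the total. The lower bound thus tends to infinity. ∎

### D.2 Fourier expansion

Let $V_\lambda$ be the irreducible representation of shape $\lambda$, with dimension $d_\lambda$, and let $\lambda'$ be the conjugate shape. The *content* of the box $(i,j)$ is $j-i$. We use the following standard fact [13]. The Jucys–Murphy elements $X_a=\sum_{a'<a}(a'\,a)$ are simultaneously diagonalizable on $V_\lambda$, and each joint eigenvalue lists the contents of $\lambda$ in some order.

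Fourier inversion gives $n!\,Q^m(g)=\sum_\lambda d_\lambda\operatorname{tr}_\lambda(g^{-1}Q^m)$. Let $\phi_k(g)$ be the part of this sum with $\lambda_1=n-k$.

**Lemma 2.** *For every fixed $0<\delta<1/4$,*
$$n!\,Q^m(g)=\big(1+(-1)^m\operatorname{sgn}g\big)\sum_{k\le\delta n}\phi_k(g)+O(e^{-n}).$$

*Proof.* Conjugating $\lambda$ multiplies its term by $(-1)^m\operatorname{sgn}g$. It remains to bound the shapes with $\lambda_1,\lambda_1'<(1-\delta)n$. For such a shape let
$$s^2=\max\Big(\sum_i\lambda_i^2,\ \sum_i\lambda_i'^2\Big)\le(1-\delta)n^2.$$
On $V_\lambda$, the fact above gives $\|\sum_{i\ne j}(i\,j)\|\le s^2$, and $\|\sum_{j:j\ne i}(i\,j)\|\le s$ for each $i$. Write $p=c\mathbf 1+(p-c\mathbf 1)$ and expand $Q$. By (3),
$$\|Q\|\le\big(cs+\|p-c\mathbf 1\|_1\big)^2\le\big(1-c(n-s)+o(1)\big)^2.$$
Now use $\log(1-x)\le-x-x^2/2$ and $2mc\sim\log n$. This gives $\|Q\|^m\le n^{-(n-s)-\delta'n}$ for some constant $\delta'>0$.

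To bound $d_\lambda$ we may assume $s^2=\sum_i\lambda_i^2$. Let $h$ be the total length of the first $q=\lfloor\log n\rfloor$ rows. Then $s^2\le h^2+n^2/q$. Choosing the entries of those rows, and then a tableau on the rest, gives $d_\lambda\le(q+1)^n\sqrt{(n-h)!}$. Hence $d_\lambda^2\le n^{n-s+o(n)}$. Each term is at most $d_\lambda^2\|Q\|^m$ in absolute value, and there are at most $2^n$ shapes. ∎

Let $k\le n/4$, and let $\Omega_k$ be the set of $k$-tuples of distinct positions. The group $S_n\times S_k$ acts on $\mathbb R^{\Omega_k}$. Define an operator $\Pi$ by
$$\Pi e_{\mathbf i}=\mathbb E_{\mathbf j}\bigotimes_{a=1}^k(e_{i_a}-e_{j_a}),$$
where $\mathbf j\in\Omega_k$ is uniform among the tuples disjoint from $\mathbf i$. The matrix $\Pi$ is symmetric. Its $(\mathbf h,\mathbf i)$ entry is $(-1)^d/(n-k)_d$ if $\mathbf h$ arises from $\mathbf i$ by replacing $d$ coordinates with positions outside $\mathbf i$. All other entries vanish.

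With $N=n-k+1$, define a central element of $\mathbb R[S_k]$:
$$Z=\prod_{a=1}^k\Big(1-\frac1{N-X_a}\Big)^2=\Big(1-\frac1N\Big)^{2k}\prod_{a=1}^k\Big(1-\frac1{N-1}\sum_{j\ge1}\frac{X_a^j}{N^j}\Big)^2.\tag{8}$$

**Lemma 3.** $\phi_k(g)=\binom nk\operatorname{tr}_{\mathbb R^{\Omega_k}}\big(g^{-1}ZQ^m\Pi\big)$.

*Proof.* By Pieri's rule, $\mathbb R^{\Omega_k}$ is the multiplicity-free sum of the spaces $V_\lambda\otimes V_\mu$ with $\mu\vdash k$ and $\lambda/\mu$ a horizontal strip. All of them have $\lambda_1\ge n-k$, with equality exactly when $\lambda=(n-k,\mu)$. The operator $\Pi$ commutes with both groups, so it is a scalar on each summand.

Each tensor in the definition of $\Pi$ changes sign under $k$ disjoint transpositions. No nonzero vector of $\mathbb R^{\Omega_{k-1}}$ does so, because every $(k-1)$-tuple is fixed by one of them. Every $V_\lambda$ with $\lambda_1>n-k$ occurs in $\mathbb R^{\Omega_{k-1}}$, so $\Pi$ vanishes on those summands.

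Let $c_\mu$ be the scalar for $\lambda=(n-k,\mu)$. For $\pi\in S_k$ we have $\operatorname{tr}(\pi\Pi)=(n)_k\mathbf 1_{\pi=\mathrm{id}}$. Comparing with the regular character of $S_k$ gives $c_\mu d_\lambda=\binom nkd_\mu$. The hook formula then gives
$$c_\mu^{-1}=\prod_{j\le\mu_1}\frac{N-j}{N-j+\mu_j'}=\prod_{(i,j)\in\mu}\Big(1-\frac1{N-(j-i)}\Big).$$
So $Z$ acts on $V_\mu$ as $c_\mu^{-2}$. The coefficient of $\operatorname{tr}_\lambda(g^{-1}Q^m)$ on the right side of the lemma is therefore $\binom nkd_\mu/c_\mu=d_\lambda$. ∎

### D.3 The threshold shift for $k$ cards

Fix $\delta\le1/(10\kappa)$, to be decreased in Lemma 4, and let $k\le\delta n$. A function $f$ in the image of $\Pi$ sums to zero in each coordinate, and $Q$ preserves this property. Applying the shift (2) in each coordinate gives
$$(Qf)(\mathbf l)=\Delta(\mathbf l)f(\mathbf l)+\sum_{a<a'}2p_{l_a}p_{l_{a'}}f(\mathbf l^{aa'})+\sum_a\sum_i2p_{l_a}(p_i-c)f(\mathbf l^{a\to i}).\tag{9}$$
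Here $\mathbf l^{aa'}$ has two coordinates exchanged, and $\mathbf l^{a\to i}$ has coordinate $a$ replaced by $i$. The index $i$ ranges over $l_a$ and the positions outside $\mathbf l$. The diagonal coefficient is
$$\Delta(S)=(1-p(S))^2-\|p\|_2^2-\sum_{i\in S}p_i^2>0.$$

We insert (8) and (9) into Lemma 3 and expand. A *configuration* on the labels $1,\dots,k$ consists of the following data.

- **Tracks.** Each label $a$ has a sequence of positions $\gamma_a(0),\dots,\gamma_a(m)$ and a set of steps called its *jumps*. The position is unchanged at the other steps, and may be unchanged at a jump. At each time, different tracks occupy different positions.
- **Swaps.** A swap is a step together with a pair of labels. The two tracks stay in place and exchange the coordinates they carry. Each step has at most one jump or swap. A step with neither is *idle*.
- **A term of (8).** Each of the $2k$ factors contributes a possibly empty word in the transpositions $(a'\,a)$, $a'<a$. Let $e$ be the number of nonempty words and $e'$ their total length.

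Swaps and letters of these words are called *links*. Let $\pi\in S_k$ be their product, with the swaps applied first, in time order. Since $Z$ is central, we may let it act on track labels. Coordinate $a$ then ends at $\gamma_{\pi(a)}(m)$.

The entry of $\Pi$ is nonzero only if each label $a$ is of one of two kinds, and we require this of a configuration. Label $a$ is *matched* if $g^{-1}\gamma_{\pi(a)}(m)=\gamma_a(0)$. It is *loose* if $g^{-1}\gamma_{\pi(a)}(m)$ is not the start of any track. Let $d$ be the number of loose labels.

Let $\mathcal A$ be the product of $2p_l(p_i-c)$ over jumps from $i$ to $l$, and of $2p_lp_{l'}$ over swaps at positions $l,l'$. Let $S_\tau$ be the occupied set at time $\tau$. The exact weight $W$ and a simplified weight $w$ are
$$W=(n)_k\Big(1-\frac1N\Big)^{2k}\frac{(-1)^{d+e}\,\mathcal A}{(n-k)_d\,(N-1)^eN^{e'}}\prod_{\tau\text{ idle}}\Delta(S_\tau),$$
$$w=(-1)^{d+e}\,n^{k-d-e-e'}\,\mathcal A\,\prod_a\ \prod_{\tau\text{ not a jump of }a}\big(1-2p_{\gamma_a(\tau)}\big).$$
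**In every sum, a configuration with $k$ labels carries an additional factor $1/k!$.** With this convention, $\phi_k(g)$ is the sum of $W$ over configurations with $k$ labels.

The *size* of a configuration is its total number of tracks, jumps and links. A *cluster* is a connected component under links, relabelled in increasing order. The weight $w$ is multiplicative over clusters.

Two clusters *conflict* if they share a position at some time, or both have a jump or swap at the same step, or $g$ sends a start of one to an end of the other. A family of clusters forms a configuration exactly when no two conflict.

A cluster is *pure* if it has no jumps, no loose labels and no letters from (8). Otherwise it is *defective*. A union of pure clusters has $W>0$, and it occupies a $g$-invariant set.

Split a configuration into a union $\mathcal U$ of pure clusters, possibly empty, and a remainder. Suppose $\mathcal U$ has $k_{\mathcal U}$ tracks and $m_{\mathcal U}$ swaps, and occupies $U$. Suppose the remainder has $r$ tracks and size $s$. Then $W=W(\mathcal U)\,w(\text{remainder})\,F$, where
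$$\begin{aligned}\log F={}&\log\frac{(n-k_{\mathcal U})_r}{n^r}+\log\frac{n^d}{(n-k)_d}+e\log\frac n{N-1}+e'\log\frac nN\\&+2k\log\Big(1-\frac1N\Big)-2k_{\mathcal U}\log\Big(1-\frac1{N+r}\Big)\\&+\sum_{\tau\text{ idle in }\mathcal U}\big[(1-\chi_\tau)\log\Delta_\tau-\log\Delta(U)\big]-\ell.\end{aligned}\tag{10}$$
In this formula:

- $k=k_{\mathcal U}+r$, and $\chi_\tau$ counts the jumps and swaps of the remainder at step $\tau$.
- $\ell$ is the sum of $\log(1-2p_{\gamma_a(\tau)})$ over the remainder's tracks and their non-jump steps.
- $\Delta_\tau=(1-p(U)-x_\tau)^2-\|p\|_2^2-\sum_{i\in U}p_i^2-x_\tau'$, where $x_\tau$ and $x_\tau'$ are the sums of $p_i$ and $p_i^2$ over the remainder's positions at time $\tau$.

The first two lines of (10) are $O(ks/n)$. For the third line we have
$$\log\Delta_\tau-\log\Delta(U)=-2x_\tau+O(rk/n^2),\qquad\log\Delta_\tau=O(k/n),$$
$$\ell=-2\sum_\tau x_\tau+O(mr/n^2+s/n).$$
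The terms $-2x_\tau$ cancel except at $m_{\mathcal U}$ steps. Hence
$$|\log F|\le C(k+m_{\mathcal U})(r\log n+s)/n.\tag{11}$$

### D.4 Absolute bounds

**Lemma 4.**

**(a)** *Take $\rho=e^{1/\log n}$. The defective clusters with exactly $r\le k_0$ tracks satisfy $\sum|w|\,\rho^{\,\mathrm{size}}\le y^rn^{-\varepsilon(r-1)/2}$.*

**(b)** *Let $B(g)\le n^{1-\varepsilon}$ and let $\delta$ be a small enough constant. Among configurations with at most $\delta n$ tracks, those with more than $k_0$ tracks or more than $n^{1-\varepsilon/3}$ links satisfy $\sum|W|\le e^{-\sqrt n}$.*

**(c)** *The defective one-track clusters that visit a given position, or jump at a given step, satisfy $\sum|w|\le n^{-\eta}\log^Cn$.*

*Proof.* Consider $r\le\delta n$ tracks. Give each jump and each link an extra factor $\rho\le1.1$. We bound the sums over links and over tracks separately.

*Links.* Let $x=2\kappa^2m/n^2$, which has order $(\log n)/n$. Give each link a further factor $z=\max(1,1/(rx))$. The swaps then have total weight at most $e^{zr^2x}\le e^{r+r^2x}$. Each of the $2r$ words has total weight at most
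$$1+\frac1n\sum_{j\ge1}(r\rho z/n)^j\le1+\frac1n.$$
So the link patterns with at least $L$ links have total weight at most
$$2e^{r+r^2x}(rx)^L.\tag{12}$$
If some word is required to be nonempty, this bound gains a factor $2r/n$.

*Tracks.* Fix the links, and drop the exclusion rules. The sum over tracks is then at most $n^r\prod\operatorname{tr}(T^j)$. The product runs over the cycles of $\pi$, with $j$ the cycle length, and
$$T_{hi}=(R^m)_{g(h),i}+\frac1n\sum_l(R^m)_{li}.$$
Write $T=T_0+T_1$ with $(T_0)_{hi}=\mathbf 1_{g(h)=i}\,u_i$. A jump or a loose label forces a factor $T_1$. By Proposition 2, $0\le(T_1)_{hi}\le\frac yn(\hat u_{g(h)}+\hat u_i)$. All row and column sums of $T$ are therefore at most $yn^{-\eta}$. With (3), this gives
$$\operatorname{tr}(T_1T^{j-1})\le n^{-1}y^jn^{-\eta(j-1)},\qquad\operatorname{tr}(T^j)\le y^jn^{-\eta(j-1)}.\tag{13}$$

(a) Suppose $\pi$ has $\nu$ cycles. Since the links are connected, at least $r-1$ of them merge two cycles of the running product. Then at least $\nu-1$ of them split a cycle. So there are at least $r+\nu-2$ links, which is Hurwitz's bound. A defective cluster also gains a factor $O(r/n)$, from (12) or from (13). Since $rx\le1$, the total is at most
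$$y^r\,\frac{n^{r-1}}{r!}\sum_{\nu=1}^r(r/n)^{r+\nu-2}n^{-\eta(r-\nu)}\le y^r\sum_{\nu=1}^r(r/n)^{\nu-1}n^{-\eta(r-\nu)}\le y^rn^{-\varepsilon(r-1)/2}.$$

(b) Apply (11) with $\mathcal U$ empty. It gives $|W|\le y^k|w|\rho^{\,\mathrm{size}}$ with $\rho=e^{C\delta}$. For small $\delta$, every quantity $y$ below is at most $n^{\varepsilon/4}$.

Matched tracks that have no jumps and are fixed by $\pi$ occupy *distinct* fixed points of $g$. Before dropping the exclusion rules, replace their weights $u_i$ by $u_i/(1+nu_i)$. This costs a factor at most $e^{B(g)}$ overall. The new weights sum to at most $B(g)/n\le n^{-\varepsilon}$. By (13) and $\varepsilon\le\eta/2$, every cycle of length $j\ge1$ now contributes at most $(yn^{-\varepsilon})^j$.

Use (12) with $L=0$. The configurations with $k>k_0$ tracks have total weight at most
$$e^{B(g)}\,\frac{n^k}{k!}\,(yn^{-\varepsilon})^k\le(yn^{-\varepsilon/2})^k\le n^{-\varepsilon k/4}.$$
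For $k\le k_0$ and at least $L=n^{1-\varepsilon/3}$ links, (12) and (13) give a total of at most $n^{Ck_0}2^{-L}$. These bounds sum to less than $e^{-\sqrt n}$.

(c) Take $\rho=1$. A track from $i$ to $l$ is counted with a factor at most $n\mathbf 1_{l=g(i)}+1$. By Proposition 2, the defective tracks starting at a given position $h$ contribute at most $yn^{-\eta}$.

Now split a track at a jump, and apply Proposition 2 to both pieces. Tracks from $i$ to $l$ with a jump at a given step have weight at most $yn^{-2}(\hat u_l+\hat u_i)$. Tracks from $i$ to $l$ with a jump landing at $h$ have weight at most
$$\sum_\tau(R^{m-\tau})_{lh}\,\frac y{n^2}\,\hat u_i(\tau-1)\le yn^{-1-\eta}\Big(\mathbf 1_{l=h}+\frac1n\Big).$$
Multiplying by $n\mathbf 1_{l=g(i)}+1$ and summing over $i,l$ gives at most $y/n$ and $yn^{-\eta}$, respectively. ∎

### D.5 Summing the defective clusters

**Lemma 5.** *Let $B(g)\le n^{1-\varepsilon}$ and $\operatorname{sgn}g=(-1)^m$. Then*
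$$n!\,Q^m(g)\ge(2+o(1))\,(1-\|p\|_2^2)^m\,e^{\psi(g)},$$
*with equality when $g$ is an $n$-cycle.*

*Proof.* Let $\mathcal U$ be the union of all pure clusters of a configuration. By Lemma 4(b), with total error $e^{-\sqrt n}$, we may keep only the configurations with
$$k_{\mathcal U}\le k_0,\qquad m_{\mathcal U}\le n^{1-\varepsilon/3},\qquad r\le k_0.$$
Fix such a $\mathcal U$. Its contribution is $W(\mathcal U)\,\Xi$, where
$$\Xi=\sum_{J\ge0}\frac1{J!}\sum_{\xi_1,\dots,\xi_J}w(\xi_1)\cdots w(\xi_J)\,F(\xi_1,\dots,\xi_J).$$
The $\xi_j$ are defective clusters that do not conflict with $\mathcal U$, with at most $k_0$ tracks in all. We set $F=0$ when two of them conflict. We will show that $\Xi$ is asymptotic to an exponential, and hence positive.

*Truncation.* By Lemma 4(a), there is a fixed power $Y\ge\log n$ of $\log n$ such that $\sum_\xi|w(\xi)|\,e^{\mathrm{size}(\xi)/\log n}\le Y$. By (11), $F\le\exp(sn^{-\varepsilon/4})$ for total size $s$. So the tuples of total size above $Y^3$ contribute at most $e^{Y-Y^2/2}$ in absolute value.

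With that error, we may sum over $J\le Y^3$ and over clusters of size at most $Y^3$. Let $\Sigma_{\mathcal U}$ be the sum of $w$ over those clusters, so $|\Sigma_{\mathcal U}|\le Y$. By Lemma 4(a) and (c), the clusters that conflict with a given one have total $|w|$ at most $n^{-\varepsilon/4}$.

*Interactions.* Define the Möbius transform
$$\hat F(\xi_1,\dots,\xi_J)=\sum_{S\subseteq\{1,\dots,J\}}(-1)^{J-|S|}F(\xi_S).$$
The quantities $r,d,e,e',\ell,\chi_\tau,x_\tau,x_\tau'$ in (10) are additive over clusters. Multiply the contribution of $\xi_j$ to each of them by a complex number $z_j$, and read the falling factorials as ratios of Gamma functions. Formula (10) then defines an analytic function $\Phi(z)$, with $\Phi(\mathbf 1_S)=F(\xi_S)$ whenever $\xi_S$ has no conflict.

The estimates leading to (11) hold for complex $z$ too, with $r$ and $s$ replaced by $1+\sum_j|z_j|\,\mathrm{size}(\xi_j)$. Hence $|\Phi|\le2$ when all $|z_j|\le1+n^{\varepsilon/5}$.

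Let $I$ be the set of indices whose cluster conflicts with no other in the tuple. For fixed $S\setminus I$, the sum over $S\cap I$ in $\hat F$ is either zero or a mixed difference of $\Phi$ in $|I|$ variables. Cauchy's estimate gives
$$|\hat F|\le2^{J+1}n^{-\varepsilon|I|/5}.$$
Outside $I$, the conflict graph has a rooted spanning forest in which at least half of the vertices are not roots. There are at most $(2J)^J$ choices of $I$ and this forest. Sum over the clusters from the leaves towards the roots. Each non-root gives a factor $n^{-\varepsilon/4}$, and every other index gives a factor $Y$. So for $1\le J\le Y^3$, the sum $a_J=\sum w(\xi_1)\cdots w(\xi_J)\hat F$ satisfies
$$|a_J|\le(CY^4n^{-\varepsilon/8})^J\le n^{-\varepsilon J/9}.$$
Also $a_0=1$. By Möbius inversion, the truncated $\Xi$ equals
$$\sum_{J\le Y^3}\frac{a_J}{J!}\sum_{j\le Y^3-J}\frac{\Sigma_{\mathcal U}^{\,j}}{j!}.$$
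For $J\le Y^3/2$ the inner sum is $(1+o(1))e^{\Sigma_{\mathcal U}}$. The other terms total $o(e^{-Y})$. Thus $\Xi=(1+o(1))e^{\Sigma_{\mathcal U}}$ uniformly in $\mathcal U$, and
$$\sum_{k\le\delta n}\phi_k(g)=(1+o(1))\sum_{\mathcal U}W(\mathcal U)\,e^{\Sigma_{\mathcal U}}+O(e^{-\sqrt n}).\tag{14}$$

*The main term.* Every summand on the right of (14) is positive, so the term with $\mathcal U$ empty is a lower bound. If $g$ is an $n$-cycle, it is the only term, because $g$ has no nonempty proper invariant set.

We have $W(\emptyset)=(1-\|p\|_2^2)^m\ge n^{-C}$. By Lemma 4(a), only one-track clusters matter in $\Sigma_\emptyset$, and the size restriction can be dropped. Adding the matched and the loose tracks, and using (7), gives
$$\Sigma_\emptyset=n\sum_i\tilde E_{g(i),i}-\sum_i\sum_{l\ne g(i)}(\tilde R^m)_{li}+o(1)=\psi(g)+\sum_{i:\,g(i)=i}u_i+o(1).$$
Since $|\psi(g)|\le\log^Cn$, the additive errors in (14) and Lemma 2 are negligible. The claim follows. ∎

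### D.6 Restoring the holding steps

Let $\bar Q=Q/(1-\|p\|_2^2)$. Then $P^m=\mathbb E\,\bar Q^{m-H}$, where $H$ is binomial with parameters $m$ and $\|p\|_2^2$. We have
$$\mathbb E(-1)^H=(1-2\|p\|_2^2)^m\to0,\qquad\Pr(H\ge h)\le(C\log n/h)^h.$$
For $h\le2n$, the time $m-h$ satisfies (W) with a larger constant $A$.

For the lower bound, Lemma 1 lets us assume $B(g)<\frac12n^{1-\varepsilon}$, since $\Lambda\ge0$ by (15) below. With probability $\frac12-o(1)$, we have $H\le\sqrt n$ and $m-H$ has the parity of $g$. On that event, Lemma 5 and Proposition 3 give $n!\,\bar Q^{m-H}(g)\ge(2-o(1))e^{-\Lambda(m)}$. This proves the lower bound.

Now let $g$ be an $n$-cycle. By the same two results, the values $H\le\sqrt n$ contribute $(1+o(1))e^{\psi(g)}$. The values $\sqrt n<H\le2n$ contribute at most $\exp(\log^Cn-\sqrt n)$, by Lemma 5. The values $H>2n$ contribute at most $n!\,(C\log n/n)^{2n}$. Both errors are $o(e^{\psi(g)})$. ∎

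## Appendix E. Proof of Theorem 2 and Corollary 1

The matrix $K_m$ is positive semidefinite with zero row sums. Averaging over $n$-cycles gives $\Lambda\ge\operatorname{tr}K_m$. Positive semidefiniteness gives $\Lambda\le n\operatorname{tr}K_m$. By interlacing,
$$\max(0,\theta(m)-1)\le\Lambda(m)\le n\,\theta(m).\tag{15}$$

Let $\beta=2/(\kappa^2n)$. All entries of $I-2\mathcal M$ are at least $\beta/n$. Hence $K_{m+1}=(1-\beta)SK_m$ for a doubly stochastic matrix $S$. By Birkhoff's theorem, $S$ is an average of permutation matrices, so
$$\Lambda(m+1)\le(1-\beta)\Lambda(m).\tag{16}$$

Under (W), Theorem 3 and Proposition 3 give $\operatorname{sep}(m)=1-e^{-\Lambda(m)}+o(1)$. At the last time in (W), (15) gives $\Lambda=o(1)$. At the first time in (W), it gives $\Lambda\ge A/2-1$. Both $\operatorname{sep}$ and $\Lambda$ are nonincreasing. So the supremum in Theorem 2 is at most $e^{1-A/2}+o(1)$. Letting $A\to\infty$ proves the theorem.

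By (16), $\Lambda(m_0+j)\le e^{-\beta j}$ and $\Lambda(m_0-1-j)\ge e^{\beta j}$. This gives the cutoff and its window.

For the location, (1) shows that $m_*$ has order $n\log n$ and that $\theta(m_*-\lceil Cn\rceil)>2$. Thus $m_0\ge m_*-Cn$ by (15). Proposition 3 gives $\Lambda(m_*)\le\log^Cn$, and then (16) gives $m_0\le m_*+Cn\log\log n$. ∎

## Appendix F. Proof of Theorem 4

Both cases satisfy (W). By Theorem 2 and Proposition 3, it suffices to show that $-\min_g\psi(g)\to e^{-t}$.

Let $v_i(z)=p_i/(p_i-z)$ and $G(z)=\sum_iv_i(z)$. The Sherman–Morrison formula gives
$$(\mathcal M-z)^{-1}=(\operatorname{diag}(p)-z)^{-1}-\frac{vv^\top}{zG},\qquad-\frac1{zG}=1+p^\top(\mathcal M-z)^{-1}p.\tag{17}$$
Take a positively oriented contour that surrounds $[p_{\min},p_{\max}]$ but not $0$. Then
$$K_m-D=\frac1{2\pi\mathrm i}\oint(1-2z)^m\,\frac{v(z)v(z)^\top}{zG(z)}\,dz.\tag{18}$$
On the contours below, $|1-2z|^m\le Ce^{-2m\operatorname{Re}z}$. Constants may now depend on $\alpha,b,b',t$.

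**(a)** Let $V$ be the set of positions of weight $b/n$, and let $u=(1-2b/n)^m$. Then $nu\to e^{-t}$. The residue of (18) at $b/n$ is $-u\mathbf 1_V\mathbf 1_V^\top/|V|$.

By Proposition 1, all other enclosed poles are at least $(b+2\beta)/n$ for some constant $\beta>0$. Surround them by a contour of length $O(1/n)$ with $\operatorname{Re}z\ge(b+\beta)/n$, at distance at least $\beta/n$ from all weights and eigenvalues. On it, $v_i$ and $1/(zG)$ are bounded, the latter by (17). So this contour contributes $O(n^{-2-\beta/b})$ to each entry. Hence
$$\psi(g)=-nu\,\frac{|V\cap g(V)|}{|V|}+o(1),$$
and the minimum tends to $-e^{-t}$.

**(b)** Put $x_i=np_i$, $\zeta=nz$, $T=2m/n$ and $f(\zeta)=(1-2\zeta/n)^m$. The choice of $m$ gives $nf(b)\sim e^{-t}\log T$. Use the contour at distance $1/T$ from $[b,2-b]$ in the $\zeta$-plane. By (18),
$$\psi(g)=\frac1{2\pi\mathrm i}\oint\frac{f(\zeta)}{zG}\sum_iv_iv_{g(i)}\,d\zeta.$$
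On this contour,
$$\sum_i|x_i-\zeta|^{-2}=O(nT),\qquad\frac1{|zG|}=O(T),\qquad\oint|f|\,|d\zeta|=O(f(b)/T).$$
Where $T|\zeta-b|>\log^2T$ we have $|f|\le Cf(b)e^{-\log^2T}$, so that part contributes $o(1)$.

On the remaining part, comparison with an integral gives
$$\frac Gn=1+\frac\zeta{2(1-b)}\log\frac{2-b-\zeta}{b-\zeta}+o(1),\qquad\text{so}\qquad zG\sim\frac{b^2\log T}{2(1-b)}.$$
On that part we also have $v_i=b/(x_i-\zeta)+O(\log^2T)$. By Cauchy–Schwarz, uniformly in $g$,
$$\sum_iv_iv_{g(i)}=\sum_i\frac{b^2}{(x_i-\zeta)(x_{g(i)}-\zeta)}+o(nT).$$
Making these two substitutions and completing the contour again costs $o(nf(b)/\log T)=o(1)$. The residue theorem now gives
$$\psi(g)=\frac{2(1-b)}{\log T}\sum_if[x_i,x_{g(i)}]+o(1),$$
where $f[\cdot,\cdot]$ is the divided difference.

Since $-f'$ is convex, $-f[x,x']\le-\frac12(f'(x)+f'(x'))$. So the identity minimizes the sum. Finally, $-\sum_if'(x_i)\sim nf(b)/(2(1-b))$. Therefore
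$$-\min_g\psi(g)=\frac{nf(b)}{\log T}+o(1)\longrightarrow e^{-t}.\qquad∎$$
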